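\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\nm}[1]{[\![#1]\!]}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Remote identification of a one-signed random source in stochastic degenerate parabolic equations: stability without terminal data and uniqueness from one sample path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an unknown source $h(t)r(x,t)\dd B(t)$ in a semilinear stochastic parabolic equation in any dimension. The nonlinearities are Lipschitz and may be random. The diffusion matrix is smooth and positive in the interior and may degenerate arbitrarily at the boundary. The profile $r$ is only required to be comparable to a fixed nonzero, nonnegative $L^2$ function of $x$. The solution is observed in an arbitrary open set, possibly far from the source, and the terminal state is not observed. For known initial data, and under the usual energy estimate, we prove Lipschitz stability for the adapted intensity $h$ on $(0,T-\delta)$, with a constant of the optimal form $e^{C/\delta}$. When the source is the only noise in the equation, we prove uniqueness along almost every single sample path, without initial or boundary conditions. If in addition the nonlinearity is deterministic, one observed record determines the times of activity and the outer boundary of the source, even if the Brownian path is unknown. Pathwise uniqueness can fail for a smooth profile that changes sign. The main tool is a Carleman estimate in a norm which is $L^1$ at small scales and $L^2$ at large scales.

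\vskip 0.3cm
{\bf AMS Subject Classifications:} 35R30, 35R60, 60H15, 35K65

\vskip 0.3cm
{\bf Keywords:} Stochastic degenerate parabolic equation, Carleman estimate, inverse random source problem, Lipschitz stability, single sample path.
\end{abstract}

\section{Introduction}

We work on a filtered probability space $(\Omega,\cF,\{\cF_t\}_{t\ge0},\PP)$ satisfying the usual conditions, with a real $\{\cF_t\}$-Brownian motion $B$. Let $G\subset\R^n$, $n\ge1$, be open and connected, and let $A=\dv(p(x)\nabla\,\cdot)$. The symmetric matrix $p\in C^\infty(G)$ is positive definite at each point of $G$, and nothing is assumed about it near $\partial G$. We consider
\begin{align}\label{eq}
\dd y-Ay\,\dd t=f(x,t,y,\nabla y)\dd t+\big(\sigma(x,t,y)+h(t)r(x,t)\big)\dd B(t)\quad{\rm in}\ G\times(0,T).
\end{align}
The functions $f$, $\sigma$, $r$ are progressively measurable, and $f$, $\sigma$ are Lipschitz in the solution. We assume that there are $M\ge1$ and a deterministic $\rho\in L^2(G)$ such that
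\begin{align}\label{sign}
\rho\ge0,\qquad \rho\not\equiv0,\qquad \rho(x)\le r(x,t)\le M\rho(x).
\end{align}
Fix any nonempty open set $\omega\Subset G$ and put $\omega_T=\omega\times(0,T)$. The source may vanish near $\omega$. We treat two problems.

\vspace{2mm}
{\noindent\bf Inverse random source problem.} Determine the adapted process $h$ stably from $y|_{\omega_T}$ alone.

\vspace{2mm}
{\noindent\bf Single path problem.} Decide what one realization of $y|_{\omega_T}$ determines about the source.

\begin{rem}\label{rem1}
Our starting point is the work of Wu, Chen and Wang \cite{WCW}. They take $G=(0,1)$, $p=x^\alpha$ with $0<\alpha<2$, and $f=\sigma=0$, and they prove Lipschitz stability for $h$ on $(0,T)$ from the two observations $y|_{\omega_T}$ and $y(\cdot,T)$. They assume $r\in L^\infty_\cF(0,T;W^{1,\infty}(G))$ and $|r|\ge r_0>0$. The sign of such an $r$ does not depend on $x$ and can be moved into $h$. Then (\ref{sign}) holds with $\rho\equiv r_0$.
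\end{rem}

Carleman estimates for stochastic parabolic equations were developed in \cite{Liu,Lu,TZ}, among others. L\"u and Zhang \cite{LZ} found, for hyperbolic equations, that the It\^o correction can put a random source on the left-hand side of such an estimate, and \cite{WCW} uses this idea. See \cite{LPP} for a semi-discrete problem and \cite{LWbook} for a general account. The price in \cite{WCW} is that the terminal state and $r_x$ appear on the right-hand side. The latter is absorbed through $|r_x|\le C|r|$, which excludes localized sources. The terminal state is also part of the data in \cite[Problems 2.6 and 2.8]{LWbook}.

There are results without terminal data for linear equations. Moments of the data determine the modulus of a deterministic intensity in \cite{FZ,LWZ,WYZ}, and \cite{WYZ} lists nonlinear equations among the unsolved problems. Li, L\"u, Qian and Wang \cite{LLQW} determine an adapted diffusion source from a local boundary flux. L\"u and Wang \cite{LWpoint} prove Lipschitz stability for the locations and strengths of diffusion point sources. As far as we know, these arguments use a representation of the data through a deterministic linear evolution. This is not available for (\ref{eq}), since the difference of two solutions satisfies an equation with random coefficients that are merely bounded. Recovery from one realization is known for some wave problems, by averaging over unbounded frequency or time intervals \cite{HLO,LPS}. Here the time interval is bounded and may be arbitrarily short.

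We prove the following results under (\ref{sign}). Let $y^{(1)},y^{(2)}$ solve (\ref{eq}) with intensities $h^{(1)},h^{(2)}$.
\begin{itemize}
\item If the initial states agree and the usual energy estimate holds, then
\begin{align}\label{lip}
\|h^{(1)}-h^{(2)}\|_{L^2_\cF(0,T-\delta)}\le e^{C/\delta}\,\|y^{(1)}-y^{(2)}\|_{L^2_\cF(0,T;L^2(\omega))}
\end{align}
for $0<\delta<\min\{1,T\}$. With unknown initial and boundary data there is a conditional H\"older estimate (Theorem \ref{T:stab}).
\item Let $\sigma=0$. For almost every sample, if the two observations agree on a time interval, then so do the intensities and the states (Theorem \ref{T:path}).
\item Let $\sigma=0$ and let $f$ be deterministic. Almost surely, the observed record cannot be continued as a solution of the source-free equation into any cylinder in which the source acts (Theorem \ref{T:record}). Thus one record determines the support of $h$ and, for an active source away from a connected $\omega$, the outer boundary of the support of $\rho$. No knowledge of $B$, $r$ or the initial and boundary data is needed for this. We do not claim that the values of $h$ are determined when $B$ is unknown.
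\end{itemize}
Section 6 shows that pathwise uniqueness fails if the source is put in the drift, if its support may move with the noise, or if the profile may change sign. In the last case a smooth deterministic profile is hidden by a bounded adapted potential with probability as close to one as we like.

The proofs rest on the following mechanism. After multiplication by a Carleman weight with large parameter $s$, the spatial frequencies below $cs$ are unstable forward in time. An adapted unstable mode that receives noise cannot return to zero without a large drift. This bounds the low frequencies of the weighted source, with no terminal term. Since the source has one sign in $x$, its low frequencies control its mass on each ball of radius $1/s$, but they need not control its $L^2$ norm. We therefore prove a Carleman estimate in a norm that sees only these masses. The convection term costs a logarithm in this norm. The logarithm turns out to be $o(s)$, and the gain from the instability is exactly $s$.

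We use the standard spaces $L^2_\cF(0,T)$, $L^2_\cF(0,T;X)$ and $L^2_\cF(\Omega;C([0,T];X))$ of progressively measurable square integrable processes. For $D\subset G$ and an interval $I$ we write
$$\|y\|^2_{D\times I}=\EE\int_I\int_D|y|^2\dd x\dd t,\qquad \|h\|_I^2=\EE\int_I|h|^2\dd t.$$
The norm and inner product of $L^2(\R^n)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. Supports of measurable functions are essential supports. Unless stated otherwise, positive constants $c$, $C$ depend only on $G$, $p$, $\omega$, $\rho$, $M$, $T$ and on fixed auxiliary sets and functions.

Section 2 contains the notion of solution and two energy estimates. The Carleman estimates are proved in Section 3 and applied in Sections 4 and 5. Section 6 contains the counterexamples. Two lemmas are proved in the Appendix.

\section{Solutions and energy estimates}

We assume throughout that (\ref{sign}) holds, that all intensities belong to $L^2_\cF(0,T)$, that $f(\cdot,\cdot,0,0)$ and $\sigma(\cdot,\cdot,0)$ belong to $L^2_\cF(0,T;L^2(G))$, and that
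\begin{align*}
|f(x,t,u,\xi)-f(x,t,u',\xi')|&\le M(|u-u'|+|\xi-\xi'|),\\
|\sigma(x,t,u)-\sigma(x,t,u')|&\le M|u-u'|.
\end{align*}
Set $\mathcal H^1(D)=L^2_\cF(\Omega;C([0,T];L^2(D)))\cap L^2_\cF(0,T;H^1(D))$.

\vspace{2mm}
{\noindent\bf Definition.} A solution of (\ref{eq}) is a process which lies in $\mathcal H^1(D)$ for each open $D\Subset G$ and satisfies the integrated equation against all test functions in $C_0^\infty(G)$.
\vspace{2mm}

No boundary condition is included. For two solutions, $y=y^{(1)}-y^{(2)}$ and $h=h^{(1)}-h^{(2)}$ satisfy
\begin{align}\label{diff}
\dd y-Ay\,\dd t=f_1\dd t+(\sigma_1+hr)\dd B(t),\qquad |f_1|\le M(|y|+|\nabla y|),\quad|\sigma_1|\le M|y|.
\end{align}
The boundary will enter only in the proof of (\ref{lip}), through the property
\begin{align}\label{energy}
y(\cdot,0)=0,\qquad \|y\|_{G\times(0,t)}\le M_0\|h\|_{(0,t)}\quad{\rm for}\ 0<t\le T.
\end{align}
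It holds for the usual boundary value problems. Let $V$ be a closed subspace, containing $C_0^\infty(G)$, of $\{v\in L^2(G)\cap H^1_{\rm loc}(G):p^{1/2}\nabla v\in L^2(G)\}$. For variational solutions in the triple $V\subset L^2(G)\subset V^*$, and for the It\^o formula for their squared norm, see \cite[Chapter 4]{LR}.

\begin{lem}\label{L:energy}
Two variational solutions in $V$ with the same initial state satisfy (\ref{energy}) in each of the following cases:

{\rm(a)} $|f(x,t,u,\xi)-f(x,t,u,\xi')|\le C|p^{1/2}(x)(\xi-\xi')|$;

{\rm(b)} $G=(0,1)$, $p=x^\alpha$ with $0<\alpha<1$, and the elements of $V$ vanish at $x=0$.
\end{lem}

\begin{proof}
In both cases $\int_G|f_1y|\dd x\le\frac12\int_Gp\nabla y\cdot\nabla y\,\dd x+C\int_Gy^2\dd x$. In case (a) this is Young's inequality. In case (b) we use in addition, as in \cite[Section 2]{WCW}, that $y(x)^2\le Cx^{1-\alpha}\|p^{1/2}y_x\|^2_{L^2(G)}$, so that
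$$\int_0^1x^{-\alpha}y^2\dd x\le C\epsilon^{2-2\alpha}\int_0^1x^\alpha y_x^2\dd x+\epsilon^{-\alpha}\int_0^1y^2\dd x,\qquad0<\epsilon<1.$$
The It\^o formula and Gronwall's lemma now give $\EE\|y(t)\|^2_{L^2(G)}\le C\|h\|^2_{(0,t)}$.
\end{proof}

For $I=(t_1,t_2)$ we write $I_\delta=(t_1+\delta,t_2-\delta)$.

\begin{lem}\label{L:cacc}
Let $D\Subset D'\Subset G$ be open and $0<\delta\le1$. If (\ref{diff}) holds in $G\times I$, then
$$\|\nabla y\|_{D\times I_{\delta/3}}\le C\delta^{-1/2}\|y\|_{D'\times I}+C\|\rho\|_{L^2(D')}\|h\|_I.$$
\end{lem}

\begin{proof}
Take $\vartheta\in C_0^\infty(D'\times I)$ with $0\le\vartheta\le1$, $\vartheta=1$ on $D\times I_{\delta/3}$, $|\nabla\vartheta|\le C$ and $|\vartheta_t|\le C/\delta$. The It\^o formula for $\int\vartheta^2y^2\dd x$ gives
$$\EE\iint\vartheta^2|\nabla y|^2\dd x\dd t\le C\,\EE\int_I\int_{D'}\big(\delta^{-1}y^2+\vartheta|\nabla y||y|+h^2\rho^2\big)\dd x\dd t.$$
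We conclude by Young's inequality.
\end{proof}

\section{Carleman estimates}

We prove two estimates. The first holds on an arbitrary event and does not require the solution to be adapted. The second uses adaptedness and (\ref{sign}), and has the source on its left-hand side.

\subsection{Weight functions and norms}

Let $U\subset G$ be a connected open set which meets both $\omega$ and $\supp\rho$. In Section 4 we take $U=G$. Choose $x_0\in U\cap\supp\rho$ and a smooth bounded domain $G_0\Subset U$ which contains $x_0$ and meets $\omega$. Choose balls $\omega_0\Subset\omega_1\Subset\omega_2\subset\omega\cap G_0$ with $x_0\notin\overline\omega_1$. By a lemma of Fursikov and Imanuvilov \cite{FI} (see also \cite[Lemma 2.68]{Coron}), there is $\eta\in C^\infty(\overline G_0)$ with
$$\eta>0\ {\rm in}\ G_0,\qquad\eta=0\ {\rm on}\ \partial G_0,\qquad\nabla\eta\ne0\ {\rm in}\ \overline G_0\setminus\omega_0.$$
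Take $\chi\in C_0^\infty(G_0\setminus\overline\omega_0)$ with $0\le\chi\le1$ and $\chi=1$ on $\{\eta\ge\eta(x_0)/2\}\setminus\omega_1$. Let $\Sigma=\supp\chi$, and fix an open set $O$ with $\Sigma\subset O\Subset G_0\setminus\overline\omega_0$. For a constant $\lambda\ge1$, to be fixed in Lemma \ref{L:det}, set
$$\psi=e^{\lambda\eta}-\operatorname*{ess\,sup}_{\{\chi\rho>0\}}e^{\lambda\eta},\qquad q=p\nabla\psi\cdot\nabla\psi.$$
Since $\chi=1$ near $x_0$, the supremum is at least $e^{\lambda\eta(x_0)}$. Hence, for some $d_0>0$,
\begin{align}\label{psi}
\operatorname*{ess\,sup}_{\{\chi\rho>0\}}\psi=0,\qquad\psi\le-d_0\quad{\rm on}\ \supp\nabla\chi\setminus\overline\omega_1.
\end{align}
In this section and in the Appendix we modify $p$, $\psi$ and $q$ outside $O$, independently of one another. We make them smooth on $\R^n$ and constant outside a compact set, with $p$ uniformly positive definite and $q\ge q_0>0$. This does not affect equations for functions supported in $O$.

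The weight function is $\varphi(x,t)=s\psi(x)+\ell(t)$, where $s\ge1$ and $\ell\in C^2(\R)$ satisfies
\begin{align}\label{ell}
|\ell'|\le\epsilon_0s^2,\qquad|\ell''|\le\epsilon_0s^3.
\end{align}
The constant $\epsilon_0\le\min\{1,q_0/4\}$ is also fixed in Lemma \ref{L:det}. All constants below are independent of $s$ and $\ell$. Put
$$\cL=\cL_1+\cL_2,\qquad\cL_1=A+s^2q+\ell',\qquad\cL_2=-2s\,p\nabla\psi\cdot\nabla-sA\psi.$$
Then $\cL_1$ is symmetric, $\cL_2$ is skew-symmetric, and $e^\varphi(\partial_t-A)e^{-\varphi}=\partial_t-\cL$ in $O$.

For a function $\phi$ on $\R^n$, let $\phi^\sharp(x)$ be the mean of $|\phi|$ over the ball of center $x$ and radius $1/s$. We define
$$\nm\phi=\|\phi^\sharp\|_2.$$
This norm is translation invariant and monotone in $|\phi|$. With $K_s(x)=s^n(1+s|x|)^{-n-1}$ we have
\begin{align}\label{norm}
\nm\phi\le\|\phi\|_2,\qquad\nm{k*\phi}\le\|k\|_{L^1}\nm\phi,\qquad\|K_s*|\phi|\|_2\le C\nm\phi.
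\end{align}
The first two bounds follow from Minkowski's inequality. The third follows from $K_s\le CK_s^\sharp$ and $K_s^\sharp*|\phi|=K_s*\phi^\sharp$. For an event $E$ and a random field $g$ we put
$$|g|_E(x)=\Big(\EE\,\mathbf 1_E\int_\R|g(x,t)|^2\dd t\Big)^{1/2},\qquad\|g\|_E=\big\||g|_E\big\|_2,\qquad\nm g_E=\nm{\,|g|_E},$$
and
$$N_E(w)=s\nm w_E+\nm{\nabla w}_E.$$

The size of the weighted profile is $m_s=\nm{\chi e^{s\psi}\rho}$. By (\ref{psi}) and the Cauchy--Schwarz inequality, for every $\epsilon>0$,
\begin{align}\label{ms}
C\ge\|\chi e^{s\psi}\rho\|_2\ge m_s\ge c\int\chi e^{s\psi}\rho\,\dd x\ge c(\epsilon)e^{-\epsilon s}.
\end{align}
Therefore $\kappa_s=2+|\log m_s|$ satisfies
\begin{align}\label{eps}
e^{-\kappa_s}\le\min\{1,m_s\},\qquad\epsilon_s:=\frac{s^{1/2}+\kappa_s}{s}\to0\quad{\rm as}\ s\to\infty.
\end{align}

\subsection{Carleman estimate on an event}

\begin{thm}\label{T:event}
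Let $E\in\cF$, $w\in L^2(E\times\R;H^1(\R^n))$, $g\in L^2(E\times\R;L^2(\R^n))$ and $\Phi\in L^2_\cF(0,T;L^2(\R^n))$. Suppose that $w$, $g$, $\Phi$ vanish outside $\Sigma\times[0,T]$ and that, almost surely on $E$,
\begin{align}\label{weq}
w(t)=\int_0^t(\cL w+g)\dd\tau+\int_0^t\Phi\,\dd B\quad{\rm in}\ H^{-1}(\R^n),\qquad t\ge0.
\end{align}
There are $s_1$ and $C$, independent of $E,w,g,\Phi$, such that for all $s\ge s_1$ and $\kappa\ge2$,
\begin{align}\label{car1}
N_E(w)\le C\Big(s^{-1/2}\nm g_E+(s^{1/2}+\kappa)\nm\Phi_\Omega+e^{-\kappa}\|\Phi\|_\Omega\Big).
\end{align}
\end{thm}

The proof needs three lemmas. The first is a form of the classical deterministic Carleman estimate. The first two are proved in the Appendix.

\begin{lem}\label{L:det}
One can choose $\lambda$, $\epsilon_0$, $s_0$ and $C$ so that for $s\ge s_0$,
$$s^{3/2}\|u\|_{L^2(\R^{n+1})}\le C\|u_t-\cL u\|_{L^2(\R^{n+1})}$$
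whenever $u\in H^1(\R;L^2(\R^n))\cap L^2(\R;H^2(\R^n))$ vanishes for $x$ outside a compact subset of $O$.
\end{lem}

\begin{lem}\label{L:conv}
Let $s$ be large, $\nu\ge s$ and $\kappa\ge2$. For $g$ and $\Phi$ as in Theorem \ref{T:event}, define for $t\ge0$
$$u(t)=\int_0^te^{(t-\tau)(A-\nu^2)}g(\tau)\dd\tau,\qquad z(t)=\int_0^te^{(t-\tau)(A-\nu^2)}\Phi(\tau)\dd B(\tau),$$
and put $u=z=0$ for $t<0$. Then, with $C$ independent of $\nu$ and $\kappa$,
$$\nm{\nabla u}_E\le C\nu^{-1}\nm g_E,\qquad\nm{\nabla z}_\Omega\le C\big(\kappa\nm\Phi_\Omega+e^{-\kappa}\|\Phi\|_\Omega\big).$$
\end{lem}

\begin{lem}\label{L:moll}
Let $j$ be a Schwartz function and let $J$ be convolution in $x$ with $j_s(x)=s^nj(sx)$. Then, with $C$ depending on $j$,
\begin{align}\label{comm}
\|Jg\|_E+s^{-2}\|\cL Jg\|_E\le C\nm g_E,\qquad\|(J\cL-\cL J)w\|_E\le CN_E(w).
\end{align}
If $j\ge0$, $\int j=1$ and $j$ is supported in $\{|x|\le\epsilon\}$, then
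\begin{align}\label{approx}
\nm{w-Jw}_E\le\epsilon s^{-1}\nm{\nabla w}_E,\qquad\|w-Jw\|_E\le\epsilon s^{-1}\|\nabla w\|_E.
\end{align}
\end{lem}

\begin{proof}
If an integral operator $P$ in $x$ has kernel bounded by $K_s(x-x')$, then $|Pg|_E\le K_s*|g|_E$. So $\|Pg\|_E\le C\nm g_E$ by (\ref{norm}). Since $|\nabla^ij_s|\le Cs^iK_s$ for $i\le2$, the first bound in (\ref{comm}) follows.

For a bounded Lipschitz function $\beta$, the operator $J\beta-\beta J$ has the kernel $j_s(x-x')(\beta(x')-\beta(x))$. This kernel is bounded by $Cs^{-1}K_s(x-x')$, and its $x$-gradient by $CK_s(x-x')$. Now $JAw-AJw=\dv\big((Jp-pJ)\nabla w\big)$, and $J$ commutes with $\ell'$. Hence the terms of order two and one in $\cL$ contribute at most $C\nm{\nabla w}_E$ to the commutator, and those of order zero at most $Cs\nm w_E$.

Finally, (\ref{approx}) follows from $w(x)-w(x-\xi)=\int_0^1\xi\cdot\nabla w(x-\tau\xi)\dd\tau$ and the translation invariance of both norms.
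\end{proof}

\begin{proof}[Proof of Theorem \ref{T:event}]
Write $N=N_E(w)$, which is finite by (\ref{norm}), and $R=\kappa\nm\Phi_\Omega+e^{-\kappa}\|\Phi\|_\Omega$. We twice use the familiar device of subtracting a stochastic convolution.

{\em Step 1. Estimate of the gradient.}
Let $\nu=\Lambda s$ with $\Lambda\ge1$, and let $z$ be as in Lemma \ref{L:conv}. Almost surely on $E$, the function $u=w-z$ solves
$$u_t=(A-\nu^2)u+g_1,\qquad u(0)=0,\qquad g_1=(\nu^2+\cL-A)w+g.$$
It is therefore given by Duhamel's formula, and Lemma \ref{L:conv} yields
$$\nm{\nabla w}_E\le\frac{C}{\Lambda s}\Big(\Lambda^2s^2\nm w_E+s\nm{\nabla w}_E+\nm g_E\Big)+CR.$$
We fix $\Lambda$ large and obtain $N\le C(s\nm w_E+s^{-1}\nm g_E+R)$. Next we take $J$ as in (\ref{approx}), so that $s\nm w_E\le s\|Jw\|_E+\epsilon N$. We fix $\epsilon$ small and obtain
\begin{align}\label{step1}
N\le C\big(s\|Jw\|_E+s^{-1}\nm g_E+R\big).
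\end{align}

{\em Step 2. Estimate of $Jw$.}
Let $z_0(t)=\int_0^te^{-s^2(t-\tau)}\Phi(\tau)\dd B(\tau)$, extended by zero to $t<0$. It vanishes for $x\notin\Sigma$, and the It\^o isometry gives $|z_0|_\Omega=(\sqrt2s)^{-1}|\Phi|_\Omega$. Almost surely on $E$, the function $u_0=J(w-z_0)$ solves
$$\partial_tu_0-\cL u_0=(J\cL-\cL J)w+Jg+(\cL+s^2)Jz_0\quad{\rm in}\ \R^{n+1}.$$
For large $s$ it has the regularity and the support required in Lemma \ref{L:det}. We apply that lemma to each sample, square, and integrate over $E$. By (\ref{comm}),
$$s^{3/2}\|u_0\|_E\le C\big(N+\nm g_E+s\nm\Phi_\Omega\big).$$
Since $s\|Jz_0\|_E\le C\nm\Phi_\Omega$, it follows that
$$s\|Jw\|_E\le Cs^{-1/2}\big(N+\nm g_E\big)+Cs^{1/2}\nm\Phi_\Omega.$$
We insert this in (\ref{step1}). For large $s$ the term $Cs^{-1/2}N$ is absorbed, and (\ref{car1}) follows.
\end{proof}

\subsection{Carleman estimate with the source on the left-hand side}

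\begin{thm}\label{T:source}
Let $v\in\mathcal H^1(\R^n)$ vanish for $x\notin\Sigma$ and at $t=0,T$. Suppose that
$$\dd v-Av\,\dd t=f_2\dd t+(\sigma_2+\chi hr)\dd B(t),\qquad|f_2|\le M(|v|+|\nabla v|)+f_0,\quad|\sigma_2|\le M|v|,$$
where $h\in L^2_\cF(0,T)$ and $f_0,f_2,\sigma_2\in L^2_\cF(0,T;L^2(\R^n))$. There are $s_2$ and $C$ such that for all $s\ge s_2$,
\begin{align}\label{car2}
s\,m_s\|e^\ell h\|_{(0,T)}+N_\Omega(e^\varphi v)\le C\|e^\varphi f_0\|_\Omega.
\end{align}
\end{thm}

Here all processes are extended by zero outside $[0,T]$. No derivative of $r$ appears in (\ref{car2}). Also, (\ref{ell}) allows $\ell$ to decrease near $t=T$, so that a cut-off in time can replace the terminal observation.

Fix a Schwartz function $j\ge0$ with $j\ge1$ on the unit ball, whose Fourier transform is supported in $\{\xi:|\xi|^2\sup|p|\le q_0/4\}$. For example, take $j(x)=j_0(\epsilon x)^2$, where $j_0$ is a real Schwartz function with compactly supported Fourier transform, $j_0(0)=2$, and $\epsilon$ is small. Let $\Pi$ be convolution with $s^nj(sx)$. Then $\Pi\phi\ge c\phi^\sharp$ for $\phi\ge0$. By (\ref{sign}) and (\ref{norm}),
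\begin{align}\label{pos}
c\,m_s\le\big\|\Pi\big(\chi e^{s\psi}r(\cdot,t)\big)\big\|_2\le Cm_s.
\end{align}
This is the only place where the lower bound on $r$ is used. The next lemma expresses the instability of the low frequencies. We write $a_-=\max\{-a,0\}$.

\begin{lem}\label{L:low}
In the setting of Theorem \ref{T:event}, the drift $k=\Pi(\cL w+g)$ of $\Pi w$ satisfies
$$\EE\,\mathbf 1_E\int_0^T\langle\Pi w,k\rangle_-\dd t\le Cs^{-2}\big(N_E(w)+\nm g_E\big)^2.$$
\end{lem}

\begin{proof}
Put $W=\Pi w$. Then $k=\cL W+k_0$, where $k_0=(\Pi\cL-\cL\Pi)w+\Pi g$. By (\ref{comm}), $\|k_0\|_E\le C(N_E(w)+\nm g_E)$. The skew-symmetry of $\cL_2$, Plancherel's theorem and (\ref{ell}) give
$$\langle\cL W,W\rangle=-\langle p\nabla W,\nabla W\rangle+\langle(s^2q+\ell')W,W\rangle\ge\frac{q_0}2s^2\|W\|_2^2.$$
Hence $\langle W,k\rangle\ge-\|k_0\|_2^2/(2q_0s^2)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:source}]
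The process $w=e^\varphi v$ satisfies (\ref{weq}) with $E=\Omega$, and we omit this subscript. Here
$$g=e^\varphi f_2,\qquad\Phi=\Phi_0+e^\varphi\sigma_2,\qquad\Phi_0=e^\ell h\,\chi e^{s\psi}r.$$
Let $N=N(w)$, $H=\|e^\ell h\|_{(0,T)}$ and $R=\|e^\varphi f_0\|$. We have $|g|\le C(s|w|+|\nabla w|)+e^\varphi f_0$. Together with (\ref{sign}) and (\ref{ms}), this gives
\begin{align}\label{data}
\nm g\le CN+R,\qquad\nm\Phi\le M(m_sH+s^{-1}N),\qquad\|\Phi\|\le C(H+\|w\|).
\end{align}

{\em Step 1. A rough bound in $L^2$.}
Since $w(0)=w(T)=0$, the It\^o formula for $\|w\|_2^2$ gives $\|\nabla w\|^2\le C(s^2\|w\|^2+\|g\|\|w\|+\|\Phi\|^2)$. Thus $\|\nabla w\|\le C(s\|w\|+R+H)$. By (\ref{comm}) and (\ref{approx}), $\|w\|\le C(\epsilon)\nm w+\epsilon s^{-1}\|\nabla w\|$. For a small fixed $\epsilon$ we deduce
\begin{align}\label{rough}
\|w\|+\|\Phi\|\le C(s^{-1}N+R+H).
\end{align}

{\em Step 2. The solution is bounded by the source.}
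Apply (\ref{car1}) with $\kappa=\kappa_s$. By (\ref{eps}), (\ref{data}) and (\ref{rough}), we have $N\le C(\epsilon_sN+R+s\epsilon_sm_sH)$. For large $s$, therefore,
\begin{align}\label{upper}
N\le C(R+s\epsilon_sm_sH).
\end{align}

{\em Step 3. The source is bounded by the solution.}
The It\^o formula for $\|\Pi w\|_2^2$ and Lemma \ref{L:low} give
$$\|\Pi\Phi\|^2=-2\,\EE\int_0^T\langle\Pi w,k\rangle\dd t\le Cs^{-2}(N+R)^2.$$
Also $\|\Pi(e^\varphi\sigma_2)\|\le C\nm w\le Cs^{-1}N$, and $\|\Pi\Phi_0\|\ge cm_sH$ by (\ref{pos}). Hence
\begin{align}\label{lower}
s\,m_sH\le C(N+R).
\end{align}
Since $\epsilon_s\to0$, the inequalities (\ref{upper}) and (\ref{lower}) imply (\ref{car2}) for large $s$.
\end{proof}

\section{Stability for the inverse problem}

\begin{thm}\label{T:stab}
Let $y^{(i)}$ be solutions of (\ref{eq}) with intensities $h^{(i)}$, $i=1,2$. Put $y=y^{(1)}-y^{(2)}$ and $h=h^{(1)}-h^{(2)}$.

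{\rm(i)} There are $G_0\Subset G$, $\theta\in(0,1)$ and $C$, depending only on $G,p,\omega,\rho,M,T$, such that for each open interval $I\subset(0,T)$ and each $\delta\in(0,1]$,
\begin{align}\label{holder}
\|h\|_{I_\delta}\le e^{C/\delta}\,\|y\|_{\omega\times I}^\theta\big(\|y\|_{G_0\times I}+\|h\|_I\big)^{1-\theta}.
\end{align}

{\rm(ii)} If (\ref{energy}) holds, then the Lipschitz estimate (\ref{lip}) holds, with $C$ depending also on $M_0$.
\end{thm}

By Lemma \ref{L:energy} and Remark \ref{rem1}, part (ii) applies to the inverse problem of \cite{WCW}. It also applies to $p=x^\alpha$ with $\alpha\ge2$ in case (a) of that lemma, and to any bounded adapted convection term when $\alpha<1$ in case (b).

\begin{proof}
We use the notation of Section 3.1 with $U=G$, and we assume $I_\delta\ne\emptyset$. Put
$$X=\|y\|_{\omega_2\times I},\qquad Y=\|y\|_{G_0\times I}+\|h\|_I,$$
so that $X\le Y$. Take $\zeta\in C_0^\infty(I_{\delta/3})$ equal to $1$ on $I_{2\delta/3}$, and $\zeta_1\in C_0^\infty(I_{2\delta/3})$ equal to $1$ on $I_\delta$. We choose them with values in $[0,1]$ and with derivatives of order $i\le2$ bounded by $C\delta^{-i}$.

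{\em Step 1. The case $\rho\not\equiv0$ in $\omega_2$.}
Take $0\le\phi\in C_0^\infty(\omega_2)$ with $\langle\rho,\phi\rangle>0$. By (\ref{diff}), $\dd\langle y,\phi\rangle=k\,\dd t+\Psi\dd B$, where
$$|k|\le C\|y\|_{L^2(\omega_2)}+C\|\nabla y\|_{L^2(\supp\phi)},\qquad|\Psi|\ge c|h|-C\|y\|_{L^2(\omega_2)}.$$
The It\^o formula for $\zeta\langle y,\phi\rangle^2$ and Lemma \ref{L:cacc} give $\EE\int\zeta\Psi^2\dd t\le C\delta^{-1}XY$. This proves (\ref{holder}) with $\theta=1/2$.

{\em Step 2. The case $\rho=0$ in $\omega_2$.}
Set
\begin{align}\label{elldef}
\ell=d_1s(\zeta_1-1),\qquad d_1=d_0+\max_\Sigma\psi.
\end{align}
For a suitable $C_1$, the condition $s\ge C_1/\delta$ implies both (\ref{ell}) and $s\ge s_2$. The process $v=\zeta\chi y$ satisfies the hypotheses of Theorem \ref{T:source} with intensity $\zeta h$ and with
\begin{align}\label{f0}
f_0=|\zeta'|\chi|y|+C\zeta\,\mathbf 1_{\supp\nabla\chi}\big(|y|+|\nabla y|\big).
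\end{align}
We have $\varphi\le d_1s$ on $\Sigma\times\R$. By (\ref{psi}) and (\ref{elldef}),
\begin{align}\label{small}
\varphi\le-d_0s\quad{\rm on}\ \Sigma\times\{\zeta'\ne0\}\ \ {\rm and\ on}\ (\supp\nabla\chi\setminus\overline\omega_1)\times\R.
\end{align}
We apply Lemma \ref{L:cacc} to $\omega_1\Subset\omega_2$, where $\rho=0$, and to $O\Subset G_0$. This gives $\|e^\varphi f_0\|_\Omega\le C\delta^{-1}(e^{d_1s}X+e^{-d_0s}Y)$. On $I_\delta$ we have $\zeta e^\ell=1$, and $m_s\ge ce^{-d_0s/2}$ by (\ref{ms}). Hence (\ref{car2}) yields
$$\|h\|_{I_\delta}\le C\big(e^{(d_1+d_0/2)s}X+e^{-d_0s/2}Y\big)\qquad{\rm for\ all}\ s\ge C_1/\delta.$$
If $X=0$, let $s\to\infty$. Otherwise take $s=C_1/\delta+(d_0+d_1)^{-1}\log(Y/X)$. We obtain (\ref{holder}) with $\theta=d_0/(2d_0+2d_1)$.

{\em Step 3. Lipschitz stability.}
We iterate (\ref{holder}), in the spirit of the telescoping arguments of \cite{Miller,PW}. Since $y(\cdot,0)=0$, we may extend $y$ and $h$ by zero to negative times. Steps 1 and 2 then apply to $I=(-1,t+\delta)$, with constants independent of $t$. Put $H(t)=\|h\|_{(0,t)}$ and $X_0=\|y\|_{\omega\times(0,T)}$. By (\ref{energy}),
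$$H(t)\le e^{C/\delta}X_0^\theta H(t+\delta)^{1-\theta},\qquad0<t<t+\delta\le T,\quad\delta\le1.$$
Start at $t=T-\delta$ and use successively the steps $\delta_i=\delta/(2i^2)$, whose sum is less than $\delta$. After $m$ steps,
$$H(T-\delta)\le\exp\Big(\frac{2C}\delta\sum_{i=1}^mi^2(1-\theta)^{i-1}\Big)X_0^{1-(1-\theta)^m}H(T)^{(1-\theta)^m}.$$
The series converges and $H(T)<\infty$. Letting $m\to\infty$ proves (\ref{lip}).
\end{proof}

\begin{rem}
The form $e^{C/\delta}$ is optimal. Consider the Dirichlet heat equation in a bounded domain, with $f=\sigma=0$, zero initial state and $r=\rho$ supported at a positive distance from $\omega$. The Gaussian bound gives $\|e^{\tau\Delta}\rho\|_{L^2(\omega)}\le Ce^{-c/\tau}$. For $h=\mathbf 1_{(T-2\delta,T-\delta)}$, the It\^o isometry gives $\|y\|_{\omega\times(0,T)}\le Ce^{-c/(2\delta)}\|h\|_{(0,T-\delta)}$.
\end{rem}

\begin{rem}
The proof uses only (\ref{sign}), (\ref{diff}) and (\ref{energy}). So it also covers the coefficient $h$ of a multiplicative noise $h(t)\rho(x)\gamma(y)\dd B$, when $\gamma$ is Lipschitz, $1\le\gamma\le M$, and $\rho$, $h^{(2)}$ are bounded. One takes $r=\rho\gamma(y^{(1)})$ and $\sigma_1=h^{(2)}\rho\,(\gamma(y^{(1)})-\gamma(y^{(2)}))$, and enlarges $M$.
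\end{rem}

\section{Uniqueness from one sample path}

Theorem \ref{T:stab} shows that different intensities give different observations with positive probability. We now show that they do so for almost every sample on which they differ. In this section $\sigma=0$.

\begin{thm}\label{T:path}
Let $\sigma=0$, and let $y^{(i)}$ be solutions of (\ref{eq}) with intensities $h^{(i)}$, $i=1,2$. Almost surely the following holds for every open interval $I\subset(0,T)$. If $y^{(1)}=y^{(2)}$ in $\omega\times I$, then $h^{(1)}=h^{(2)}$ a.e. in $I$, and $y^{(1)}(\cdot,t)=y^{(2)}(\cdot,t)$ in $G$ for all $t\in\overline I$.
\end{thm}

The two solutions here are driven by the same Brownian motion. The next theorem refers only to the observed function. Let $f$ be deterministic and let $Y\in L^2(\omega_T)$. Consider a cylinder $U\times I$, where $U\subset G$ is a connected open set meeting $\omega$ and $I\subset(0,T)$ is an open interval. We call it {\em free for} $Y$ if there is $u\in C(I;L^2_{\rm loc}(U))\cap L^2_{\rm loc}(I;H^1_{\rm loc}(U))$ with $u=Y$ in $(U\cap\omega)\times I$ and
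\begin{align}\label{free}
u_t-Au=f(x,t,u,\nabla u)\quad{\rm in}\ U\times I.
\end{align}
This is a deterministic property, which depends only on $Y$, $p$ and $f$.

\begin{thm}\label{T:record}
Let $\sigma=0$, let $f$ be deterministic, and let $y$ solve (\ref{eq}). Almost surely, for all such cylinders at once, $U\times I$ is free for $y|_{\omega_T}$ if and only if $h(t)\rho(x)=0$ a.e. in $U\times I$.
\end{thm}

\begin{rem}
It follows that $(0,T)\setminus\supp h$ is the union of the intervals $I$ for which $G\times I$ is free. Suppose also that $\omega$ is connected, that $\rho=0$ in $\omega$, and that $h\not\equiv0$ for the observed sample. Then the component of $G\setminus\supp\rho$ containing $\omega$ is the largest $U$ for which $U\times(0,T)$ is free. Its boundary in $G$ is what we call the outer boundary of the source.
\end{rem}

Both theorems follow from the next lemma.

\begin{lem}\label{L:path}
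Let $U\Subset G$ be a connected open set meeting $\omega$ and $\supp\rho$. Let $I=(t_1,t_2)\subset(0,T)$ and $E\in\cF$. Let $y$ and $f_1$ be measurable maps from $E$ to $C(\overline I;L^2(U))\cap L^2(I;H^1(U))$ and to $L^2(U\times I)$, respectively. Assume that:

{\rm(a)} almost surely on $E$, $|f_1|\le M(|y|+|\nabla y|)$ and, as distributions in $U$,
$$y(t)-y(t_1)=\int_{t_1}^t(Ay+f_1)\dd\tau+\int_{t_1}^thr\,\dd B,\qquad t\in I;$$

{\rm(b)} almost surely on $E$, $y=0$ in $(U\cap\omega)\times I$;

{\rm(c)} for each $t\in I$, $y(t)$ agrees on $E$ with an $\cF_t$-measurable random variable.

\noindent Then $h=0$ a.e. in $E\times I$.
\end{lem}

\begin{proof}
The hypotheses pass to subevents of $E$. By exhaustion, we may assume that $\PP(E)>0$ and that the norm of $y$ in $L^2(I;H^1(U))$ is bounded on $E$. Fix a small $\delta$. In this proof the constants may depend on everything except $s$.

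{\em Step 1. The low frequencies are small on $E$.}
Use Section 3.1 with the present $U$. Take $\zeta$ and $\ell$ as in the proof of Theorem \ref{T:stab}, and note that $\ell\le0$. On $E$, the function $w=e^\varphi\zeta\chi y$ satisfies (\ref{weq}) with
$$\Phi=\zeta e^\ell h\,\chi e^{s\psi}r,\qquad|g|\le C(s|w|+|\nabla w|)+e^\varphi f_0,$$
where $f_0$ is given by (\ref{f0}). By (b) and (\ref{small}), $\|e^\varphi f_0\|_E\le Ce^{-d_0s}\le Cm_s$. Moreover $\nm\Phi_\Omega\le Cm_s$ and $\|\Phi\|_\Omega\le C$. Theorem \ref{T:event} with $\kappa=\kappa_s$ therefore gives, for large $s$,
\begin{align}\label{pathN}
N_E(w)+\nm g_E\le Cs\epsilon_sm_s.
\end{align}
Define
$$W_s=m_s^{-1}\Pi w,\qquad k_s=m_s^{-1}\Pi(\cL w+g),\qquad\varrho_s=m_s^{-1}\zeta e^\ell\,\Pi(\chi e^{s\psi}r),$$
and $Z(t)=\int_0^th\,\dd B$. Then on $E$
\begin{align}\label{W}
W_s(t)=\int_{t_1}^tk_s\dd\tau+\int_{t_1}^t\varrho_s\dd Z,\qquad W_s(t_2)=0.
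\end{align}
By (\ref{pos}), $\|\varrho_s(t)\|_2\le C$ on $I$ and $\|\varrho_s(t)\|_2\ge c$ on $I_\delta$. By (\ref{comm}), Lemma \ref{L:low} and (\ref{pathN}),
\begin{align}\label{Wsmall}
\EE\,\mathbf 1_E\int_I\Big(\|W_s\|_2^2+\langle W_s,k_s\rangle_-\Big)\dd t\le C\epsilon_s^2\to0.
\end{align}

{\em Step 2. The It\^o formula on $E$.}
Let $\QQ=\PP(\cdot\,|E)$, and augment the filtration by the $\QQ$-null sets. We use Girsanov's theorem for absolutely continuous changes of measure \cite[Section III.3]{JS}. It shows that under $\QQ$ we have $Z=Z^0+\int_0^\cdot\vartheta\,\dd t$, where $Z^0$ is a continuous local martingale with quadratic variation $\int_0^\cdot h^2\dd t$ and $\int_0^T|\vartheta|\dd t<\infty$. The absolute continuity of the drift follows from the Kunita--Watanabe inequality. Stochastic integrals computed under $\PP$ are also the stochastic integrals under $\QQ$ \cite[Chapters II and IV]{Protter}.

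By (c), $W_s$ is adapted to the augmented filtration. By (\ref{W}), it is then a continuous $L^2(\R^n)$-valued semimartingale under $\QQ$. The It\^o formula for $\Theta_s=(1+\|W_s\|_2^2)^{1/2}$ reads
$$\dd\Theta_s=\frac{\langle W_s,k_s\rangle}{\Theta_s}\dd t+\xi_s\dd Z+\frac{\|\varrho_s\|_2^2-\xi_s^2}{2\Theta_s}h^2\dd t,\qquad\xi_s=\frac{\langle W_s,\varrho_s\rangle}{\Theta_s}.$$
The Cauchy--Schwarz inequality gives $\|\varrho_s\|_2^2-\xi_s^2\ge\|\varrho_s\|_2^2\Theta_s^{-2}$. Since $\Theta_s(t_1)=\Theta_s(t_2)=1$, we obtain
\begin{align}\label{key}
c\int_{I_\delta}\frac{h^2}{\Theta_s^3}\dd t\le\int_I\langle W_s,k_s\rangle_-\dd t-\int_I\xi_s\dd Z,\qquad\QQ\mbox{-a.s.}
\end{align}

{\em Step 3. Passage to the limit.}
By (\ref{Wsmall}), along a sequence $s\to\infty$ we have $\|W_s\|_2\to0$ a.e. in $E\times I$. Since $|\xi_s|\le C\min\{1,\|W_s\|_2\}$, dominated convergence shows that $\int_I(\xi_s^2h^2+|\xi_s\vartheta|)\dd t\to0$, $\QQ$-a.s. Hence $\int_I\xi_s\dd Z\to0$ in $\QQ$-probability. So does the other term on the right of (\ref{key}), by (\ref{Wsmall}). The left-hand side tends to $c\int_{I_\delta}h^2\dd t$. Thus $h=0$ a.e. in $E\times I_\delta$, and $\delta$ is arbitrary.
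\end{proof}

We use two further facts. The first is deterministic unique continuation \cite{SS}, combined with interior regularity. Suppose that $U$ is connected, that $u\in L^2_{\rm loc}(I;H^1_{\rm loc}(U))$ satisfies $|u_t-Au|\le M(|u|+|\nabla u|)$, and that $u$ vanishes in $D\times I$ for a nonempty open $D\subset U$. Then $u=0$ in $U\times I$.

The second is that a continuous martingale is constant on every interval where its quadratic variation is constant. We apply it to the countably many balls $D\Subset G$ with rational center and radius. Almost surely, for all such $D$ and all $I$, if $h\rho=0$ a.e. in $D\times I$, then $\int_0^thr\,\dd B$ restricted to $D$ is constant in $t\in I$.

\begin{proof}[Proof of Theorem \ref{T:path}]
It suffices to consider intervals $I$ with rational endpoints. Let $E$ be the event that $y=y^{(1)}-y^{(2)}$ vanishes in $\omega\times I$. By (\ref{diff}), Lemma \ref{L:path} applies with any admissible $U$. It gives $h^{(1)}=h^{(2)}$ a.e. in $E\times I$. By the second fact, $y_t-Ay=f_1$ in $G\times I$ almost surely on $E$. Unique continuation and continuity in time complete the proof.
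\end{proof}

\begin{proof}[Proof of Theorem \ref{T:record}]
If $h\rho=0$ a.e. in $U\times I$, then $u=y$ solves (\ref{free}), by the second fact above.

For the converse, fix a connected finite union $U\Subset G$ of rational balls which meets $\omega$ and $\supp\rho$. Fix also rational numbers $0<t_1<t_2<T$, and put $\omega'=U\cap\omega$. For $t\in(t_1,t_2]$, let $\mathcal S_t$ be the set of solutions of (\ref{free}) in $U\times(t_1,t)$ which belong to the separable Banach space $C([t_1,t];L^2(U))\cap L^2(t_1,t;H^1(U))$. This set is closed, because $f$ is Lipschitz. The restriction map
$$R_t:\mathcal S_t\to L^2(\omega'\times(t_1,t))$$
is continuous, and it is injective by unique continuation. By the Lusin--Souslin theorem \cite[Section 15.A]{Kechris}, a continuous injection between Polish spaces has Borel image and Borel inverse.

Thus $E=\{y|_{\omega'\times(t_1,t_2)}\in R_{t_2}\mathcal S_{t_2}\}$ is an event, and $u=R_{t_2}^{-1}(y|_{\omega'\times(t_1,t_2)})$ is measurable on $E$. By injectivity, on $E$ we have
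$$u(t)=\big(R_t^{-1}(y|_{\omega'\times(t_1,t)})\big)(t).$$
If we extend $R_t^{-1}$ by zero outside its domain, the right-hand side is $\cF_t$-measurable. Hence $y-u$ satisfies (a), (b) and (c) of Lemma \ref{L:path}, and $h=0$ a.e. in $E\times(t_1,t_2)$.

There are only countably many choices of $(U,t_1,t_2)$, so we may discard a single null set. Any free cylinder in which $h\rho\not\equiv0$ compactly contains a cylinder $U\times(t_1,t_2)$ of this countable family with $h\not\equiv0$ in $(t_1,t_2)$. The sample would then belong to the corresponding event $E$, which is a contradiction.
\end{proof}

\section{Invisible sources}

In this section $n=1$ and $A=\partial_x^2$. We begin with two elementary examples.

\begin{rem}
Theorem \ref{T:path} has no analogue for a source in the drift. Let $\gamma(x)=\exp(-1/(1-x^2))$ for $|x|<1$ and $\gamma=0$ otherwise. Since $\gamma$ is convex near $\pm1$, we have $\rho=\gamma''+a\gamma\ge0$ for a large constant $a$. The function $y=-e^{-at}\gamma(x)$ solves $y_t-y_{xx}=e^{-at}\rho(x)$ and vanishes for $|x|\ge1$.
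\end{rem}

\begin{rem}
In Theorem \ref{T:path}, condition (\ref{sign}) cannot be weakened to $0\le r\le M\rho$. Let $G=(0,1)$ and $\omega=(\frac18,\frac14)$. Take a smooth $\gamma$ with bounded derivatives, with $\gamma=0$ on $(-\infty,\frac12]$ and $\gamma'>0$ on $(\frac12,\infty)$. The well-known solution $y=\gamma(x+\sqrt2B(t))$ satisfies $\dd y=y_{xx}\dd t+r\,\dd B$, where $r=\sqrt2\gamma'(x+\sqrt2B(t))\ge0$. The event $\sup_{t\le T}|\sqrt2B(t)|<\frac14$ has positive probability. On it, $y=0$ in $\omega_T$, although $r(\cdot,t)\not\equiv0$ for every $t$.
\end{rem}

The sign condition is needed even for a smooth, fixed, deterministic profile.

\begin{thm}\label{T:cloak}
For every $\epsilon>0$ there are a nonzero $r\in C_0^\infty(\R)$, supported in $[0,1]$, and a progressively measurable $b$ with $|b|\le1$, with the following property. The solution of
\begin{align}\label{cloak}
\dd y-y_{xx}\dd t=by\,\dd t+r(x)\dd B(t)\quad{\rm in}\ \R\times(0,1),\qquad y(\cdot,0)=0,
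\end{align}
vanishes in $(-\infty,0)\times(0,1)$ with probability at least $1-\epsilon$.
\end{thm}

\begin{proof}
We place oscillating sources on intervals which accumulate at $0$. The solution generated by each one is cut off on the next interval. There the potential absorbs most of the cut-off error.

{\em Step 1. Construction.}
Let $\Lambda\ge2$ be large. The constants $c$, $C$ below do not depend on $\Lambda$ or on $i$. For $i\ge1$ put
$$I_i=4^{-i}[2,3],\qquad\beta_i=\Lambda^{-i(i-1)/2},\qquad a_i=\Lambda^{-2i}\beta_i=\Lambda^{-i}\beta_{i+1},\qquad k_i=\Lambda^{10i}.$$
Fix $\phi\in C_0^\infty((\frac32,\frac72))$ with $\phi=1$ on $[2,3]$, and set
$$r_i(x)=a_i\big(\phi(4^ix)\sin k_ix\big)'',\qquad r=\sum_{i\ge1}r_i.$$
The supports of the $r_i$ are disjoint, and the series converges uniformly with all its derivatives. Let $\chi_i$ be a smooth function with values in $[0,1]$, equal to $0$ to the left of $I_{i+1}$ and to $1$ to its right, with $|\chi_i'|+|\chi_i''|\le C16^i$.

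Let $S(t)$ be the heat semigroup on $\R$, and define the Gaussian fields
\begin{align}\label{zi}
z_i(t)=\int_0^tS(t-\tau)r_i\,\dd B(\tau)=B(t)r_i+\int_0^tB(\tau)S(t-\tau)r_i''\,\dd\tau.
\end{align}
Starting from $e_0=0$, define recursively the adapted fields
\begin{align*}
&f_i=e_{i-1}\mathbf 1_{\{|z_i|\ge\beta_i\}},\qquad u_i(t)=\int_0^tS(t-\tau)(f_i-e_{i-1})(\tau)\dd\tau,\\
&v_i=z_i+u_i,\qquad e_i=-2\chi_i'v_{i,x}-\chi_i''v_i.
\end{align*}
Both $e_{i-1}$ and $f_i$ are supported in $I_i$. Since $\chi_i=1$ on $I_i$ and on $\supp r_i$,
\begin{align}\label{tele}
\dd(\chi_iv_i)-(\chi_iv_i)_{xx}\dd t=(f_i+e_i-e_{i-1})\dd t+r_i\dd B(t).
\end{align}

{\em Step 2. A stopping time.}
Let $\mu_i(t)$ be the measure of $\{(x,\tau)\in I_i\times(0,t):|z_i(x,\tau)|<\beta_i\}$, and put $\delta_i=\Lambda^{-3i}$. On $I_i$ we have $|r_i|=a_ik_i^2|\sin k_ix|$. Also $|S(\tau)r_i-r_i|\le\tau\sup|r_i''|\le C\tau a_ik_i^4$. So if $x\in I_i$ and $|\sin k_ix|\ge\delta_i$, then
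$$|S(\tau)r_i(x)|\ge\tfrac12\delta_ia_ik_i^2\qquad{\rm for}\ 0\le\tau\le c\delta_ik_i^{-2}.$$
For such $x$ and $t\ge\delta_i$, the variance of $z_i(x,t)$ is thus at least $c\delta_i^3a_i^2k_i^2=c\Lambda^{7i}\beta_i^2$. Hence $\PP(|z_i(x,t)|<\beta_i)\le C\delta_i$. The remaining points of $I_i\times(0,1)$ have measure at most $C\delta_i$. Therefore $\EE\mu_i(1)\le C\Lambda^{-3i}$.

Choose $R$ with $\PP(\sup_{t\le1}|B(t)|>R)\le\epsilon/2$, and define
$$\tau_*=1\wedge\inf\big\{t:|B(t)|>R\ \ {\rm or}\ \ \mu_i(t)>\Lambda^{-2i}\ {\rm for\ some}\ i\big\}.$$
By Markov's inequality, $\PP(\tau_*<1)\le\epsilon/2+C\sum_i\Lambda^{-i}\le\epsilon$ for large $\Lambda$.

{\em Step 3. Bounds for $t\le\tau_*$.}
We show by induction that, for large $\Lambda$ and some $C_0=C_0(R)$,
\begin{align}\label{ind}
|e_{i-1}|\le\frac{\beta_i}{10},\qquad|u_i|\le\frac{\beta_i}{10},\qquad|v_i|+|v_{i,x}|\le\Big(\frac{C_0}\Lambda\Big)^i\beta_{i+1}\ \ {\rm outside}\ 4^{-i}[1,4].
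\end{align}
The first bound holds for $i=1$. It implies the second, since $t\le1$. A point outside $4^{-i}[1,4]$ is at distance at least $4^{-i}/2$ from the support of $\phi(4^i\cdot)$. At such distances the Gauss kernel and its first five $x$-derivatives are bounded by $C^i$, uniformly in time. We move all derivatives in (\ref{zi}) onto the kernel and find, at such a point,
$$|z_i|+|z_{i,x}|\le C^iRa_i,\qquad|u_i|+|u_{i,x}|\le C^i\beta_i\mu_i(t)\le C^ia_i.$$
This is the third bound. It gives $|e_i|\le C(16C_0/\Lambda)^i\beta_{i+1}\le\beta_{i+1}/10$ for large $\Lambda$, which closes the induction.

{\em Step 4. The potential.}
By (\ref{zi}) and (\ref{ind}), the series $\tilde y=\sum_i\chi_iv_i$ converges uniformly for $t\le\tau_*$. Its sum vanishes for $x\le0$. Put $\tilde f=\sum_if_i$. We write (\ref{tele}) in Duhamel form and sum over $i$. Since $e_i\to0$ uniformly,
\begin{align}\label{mild}
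\tilde y(t)=\int_0^tS(t-\tau)\tilde f(\tau)\dd\tau+\int_0^tS(t-\tau)r\,\dd B(\tau),\qquad t\le\tau_*.
\end{align}
On $I_i$ we have $\tilde y-z_i=u_i+\chi_{i-1}v_{i-1}+\sum_{m>i}v_m$, where the middle term is absent if $i=1$. By (\ref{ind}), $|\tilde y-z_i|\le\beta_i/2$ there, for large $\Lambda$. Wherever $f_i\ne0$, it follows that $|\tilde y|\ge\beta_i/2\ge|f_i|$.

Set $b=\tilde f/\tilde y$ where $t\le\tau_*$ and $\tilde y\ne0$, and $b=0$ elsewhere. Then $b$ is progressively measurable, $|b|\le1$, and $\tilde f=b\tilde y$ for $t\le\tau_*$. By (\ref{mild}) and Gronwall's lemma, applied to each sample, the solution of (\ref{cloak}) equals $\tilde y$ up to time $\tau_*$. This proves the theorem.
\end{proof}

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Lemma \ref{L:det}]
This is the usual computation \cite{FI}. We include it to keep track of $\ell$. By density we may take $u\in C_0^\infty(O\times\R)$. Norms, inner products and integrals are over $\R^{n+1}$. Expanding the square gives
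\begin{align}\label{A1}
\|u_t-\cL u\|^2\ge\|\cL_1u\|^2+2(\cL_1u,\cL_2u)+\int\ell''u^2.
\end{align}
Put $X=p\nabla\psi$, so that $\cL_2=-s(2X\cdot\nabla+\dv X)$. We have $(\ell'u,\cL_2u)=0$. With summation over repeated indices, integration by parts yields
\begin{align*}
2(\cL_1u,\cL_2u)={}&2s^3\int(X\cdot\nabla q)u^2-s\int(A\dv X)u^2\\
&+2s\int\Big(2p^{ij}(\partial_jX^k)\partial_iu\,\partial_ku-(X\cdot\nabla p^{ij})\partial_iu\,\partial_ju\Big).
\end{align*}
Let $\gamma=e^{\lambda\eta}$. In $O$ we have $X=\lambda\gamma p\nabla\eta$ and $q=\lambda^2\gamma^2p\nabla\eta\cdot\nabla\eta$. Hence, with $c$, $C$ independent of $\lambda$,
\begin{align*}
X\cdot\nabla q&\ge(c\lambda^4-C\lambda^3)\gamma^3,\\
p^{ij}(\partial_jX^k)\partial_iu\,\partial_ku&\ge\lambda^2\gamma(p\nabla\eta\cdot\nabla u)^2-C\lambda\gamma|\nabla u|^2.
\end{align*}
Therefore
\begin{align}\label{A2}
2(\cL_1u,\cL_2u)\ge(c\lambda^4-C\lambda^3)s^3\int\gamma^3u^2-Cs\lambda\int\gamma|\nabla u|^2-C(\lambda)s\|u\|^2.
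\end{align}
On the other hand,
$$\int\gamma\,p\nabla u\cdot\nabla u=-\int\gamma u\,\cL_1u+\int\gamma(s^2q+\ell')u^2+\frac12\int(A\gamma)u^2.$$
By (\ref{ell}) and Young's inequality, the gradient term in (\ref{A2}) is thus at most
$$\|\cL_1u\|^2+C\lambda^3s^3\int\gamma^3u^2+C(\lambda)(\epsilon_0s^3+s^2)\|u\|^2$$
in absolute value. Returning to (\ref{A1}), we find
$$\|u_t-\cL u\|^2\ge(c\lambda^4-C\lambda^3)s^3\int\gamma^3u^2-C(\lambda)(\epsilon_0s^3+s^2)\|u\|^2.$$
We choose $\lambda$ large, then $\epsilon_0$ small, and then $s_0$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:conv}]
Let $\Gamma(\tau,x,x')$ be the kernel of $e^{\tau A}$ on $\R^n$. Since $p$ is smooth, uniformly elliptic and constant at infinity, the Gaussian bound \cite{Aronson} and interior estimates give the classical inequalities
\begin{align}\label{gauss}
|\nabla_x\nabla_{x'}^i\Gamma(\tau,x,x')|\le C\tau^{-(n+1+i)/2}e^{C\tau-c|x-x'|^2/\tau},\qquad i=0,1;
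\end{align}
see also \cite[Chapter 9]{Friedman}. For large $s$ we have $e^{C\tau-\nu^2\tau}\le e^{-\nu^2\tau/2}$. Minkowski's inequality then gives $|\nabla u|_E\le k*|g|_E$, where
$$k(x)=C\int_0^\infty\tau^{-(n+1)/2}e^{-\nu^2\tau/2-c|x|^2/\tau}\dd\tau,\qquad\|k\|_{L^1}\le C\nu^{-1}.$$
The first estimate follows from (\ref{norm}).

For the second, regard $\Phi$ as a function of $x$ with values in $\mathbb H=L^2(\Omega\times\R)$. Define
$$(\mathcal T\Phi)(x)=\big(e^{-\nu^2\tau}\nabla e^{\tau A}\Phi(x)\big)_{\tau>0}\in L^2(0,\infty;\mathbb H^n).$$
Below, $|\cdot|$ denotes the norm in the relevant Hilbert space. The It\^o isometry and Fubini's theorem give $|\nabla z|_\Omega(x)=|\mathcal T\Phi(x)|$ for a.e. $x$. By the energy identity for $e^{\tau A}$, the operator $\mathcal T$ is bounded on $L^2$, uniformly in $\nu$. By (\ref{gauss}), its kernel $\mathcal K(x,x')=(e^{-\nu^2\tau}\nabla_x\Gamma(\tau,x,x'))_{\tau>0}$ satisfies, in the norm of $L^2(0,\infty)$,
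\begin{align}\label{CZ}
|\mathcal K(x,x')|\le C|x-x'|^{-n}e^{-c\nu|x-x'|},\qquad|\nabla_{x'}\mathcal K(x,x')|\le C|x-x'|^{-n-1}.
\end{align}
By the vector-valued Calder\'on--Zygmund theorem \cite{BCP,RRT}, an $L^2$-bounded operator with such a kernel is of weak type $(1,1)$. The constant depends only on $n$ and on the bounds above. The Marcinkiewicz theorem then gives
\begin{align}\label{Lbeta}
\|\mathcal T\Phi\|_{L^\beta}\le\frac C{\beta-1}\|\Phi\|_{L^\beta},\qquad1<\beta\le\frac43.
\end{align}
We take $\beta=2\kappa/(2\kappa-1)$, so that $1/\beta=(1-1/\kappa)+1/(2\kappa)$ and $1/(\beta-1)\le2\kappa$.

Fix $x$. Let $D$ and $D'$ be the balls of center $x$ and radii $1/s$ and $2/s$. Let $a_1(x)$ and $a_2(x)^2$ be the means of $|\Phi|$ and $|\Phi|^2$ over $D'$. By (\ref{Lbeta}) and H\"older's inequality, the mean of $|\mathcal T(\mathbf 1_{D'}\Phi)|$ over $D$ is at most
$$C\kappa\,a_1^{1-1/\kappa}a_2^{1/\kappa}=Ce^2\kappa\,a_1^{1-1/\kappa}(e^{-2\kappa}a_2)^{1/\kappa}\le C(\kappa a_1+e^{-\kappa}a_2).$$
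By (\ref{CZ}) and $\nu\ge s$, the function $|\mathcal T(\mathbf 1_{\R^n\setminus D'}\Phi)|$ is bounded on $D$ by $C(K_s*|\Phi|)(x)$. The same bound holds for $a_1(x)$. Thus
$$|\mathcal T\Phi|^\sharp\le C\kappa\,K_s*|\Phi|+Ce^{-\kappa}a_2.$$
We take $L^2$ norms and use (\ref{norm}) and $\|a_2\|_2=\|\Phi\|_\Omega$. This gives the second estimate.
\end{proof}

\end{document}
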